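# Double Inertial Steps Can Replace Tseng's Correction for Solving Monotone Mixed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask whether the double inertial Tseng method of Wang, Lei, Long and Chen still needs Tseng's correction term. Let $\alpha,\beta$ be its inertial factors, $\theta$ its relaxation parameter, and $a=(1-\theta)\beta+\theta\alpha$. We prove that the uncorrected method with small steps converges weakly on all solvable monotone Lipschitz mixed variational inequalities if and only if $a<(2\alpha-1)/(2\alpha+1)$. This never holds when $\alpha=\beta$, and no parameters work for general monotone inclusions. For $\alpha=1$ and $\beta=0$, every step size $\lambda$ is admissible provided that $\theta<1/(1+2\sqrt{1+\lambda^2L^2})$, where $L$ is the Lipschitz constant. A periodic orbit on a polytope shows that this range is asymptotically exact. We also obtain an $O(1/\sqrt n)$ rate, and linear convergence under an error bound.

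## 1 Introduction

Let $H$ be a real Hilbert space, $A:H\to H$ a monotone and $L$-Lipschitz mapping, and $B:H\to2^H$ a maximal monotone mapping. We consider the problem
$$\text{find }x^*\in H\text{ such that }0\in(A+B)x^*,\tag{1.1}$$
with solution set $\Omega$. When $B=\partial g$ for a convex function $g$, (1.1) is a *mixed variational inequality*. This class contains variational inequalities, the LASSO and composite saddle point problems.

The forward-backward method iterates $T_\lambda=(I+\lambda B)^{-1}(I-\lambda A)$. It converges for small $\lambda$ when $A$ is cocoercive, but it diverges when $B=0$ and $A$ is a rotation by a right angle. Tseng [14] restored convergence by a correction that costs a second evaluation of $A$. Wang, Lei, Long and Chen [15] combined this correction with two inertial steps. With constant inertial and relaxation parameters, their method is
$$\begin{cases}w_n=x_n+\alpha(x_n-x_{n-1}),\quad z_n=x_n+\beta(x_n-x_{n-1}),\quad y_n=T_{\lambda_n}w_n,\\ x_{n+1}=(1-\theta)z_n+\theta\big(y_n-\lambda_n(Ay_n-Aw_n)\big).\end{cases}\tag{1.2}$$

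In [15] the correction provides convergence, and inertia is added for speed. However, (1.2) allows $\alpha=1$, which makes $w_n$ a reflected point, and $B$ is a subdifferential in all the experiments of [15]. This suggests asking whether the inertial steps can do the work of the correction. That is, does
$$x_{n+1}=(1-\theta)z_n+\theta\,T_{\lambda_n}w_n\tag{1.3}$$
converge without cocoercivity?

Iterations of the form (1.3) were analysed by Dong, Cho and Rassias [4] for nonexpansive mappings and by Cortild and Peypouquet [3] for quasi-nonexpansive mappings. Moudafi [10] studied a reflected iteration for Lipschitz pseudocontractions. These results do not apply here, because $\langle x-T_\lambda x,x-x^*\rangle$ can be negative however small $\lambda$ is (Remark 3.1).

One evaluation of $A$ per iteration is also achieved by the reflected methods of Malitsky [7] and Cevher and Vũ [2], the forward-reflected-backward method [9] and the golden ratio algorithm [8]. Shehu [13] recently proved that the step bound $1/(2L)$ of [9] is sharp. All these methods change the argument of the resolvent, whereas (1.3) calls $T_\lambda$ unchanged. For $B=0$, (1.3) is an inertial reflected gradient method, so the difficulty lies in $B\ne0$.

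For $\alpha,\beta\ge0$ and $0<\theta\le1$, put
$$a=(1-\theta)\beta+\theta\alpha,\qquad \delta=(2\alpha-1)-(2\alpha+1)a .$$
Our results are the following.

- With small steps, (1.3) converges on all solvable monotone Lipschitz mixed variational inequalities **if and only if $\delta>0$**. The steps can be self-adaptive, so $L$ need not be known.
- The iteration $x_{n+1}=(1-\theta)x_n+\theta T_\lambda(2x_n-x_{n-1})$ converges for **every** $\lambda>0$, provided that $\theta<1/(1+2\sqrt{1+\lambda^2L^2})$. The resulting bound on $\lambda$ is within a factor $2/\sqrt3$ of the best possible, and it is asymptotically exact as $\theta\to0$.
- For general maximal monotone $B$, (1.3) fails for every choice of constant parameters.

Our energy is inspired by the use of gap functions as Lyapunov functions for projected dynamical systems [11, 16], and by the subgradient inequalities between consecutive iterates used in [6].

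Section 2 collects known facts. Section 3 presents the algorithm and proves weak convergence. Section 4 treats strong and linear convergence. Section 5 gives the examples that prove sharpness, and Section 6 concludes.

## 2 Preliminaries

For any sequence, $\Delta$ denotes the backward difference. For example, $\Delta t_n=t_n-t_{n-1}$ and $\Delta\|t_{n+1}\|^2=\|t_{n+1}\|^2-\|t_n\|^2$.

**Lemma 2.1** ([1]). *Let $g$ be proper, convex and lower semicontinuous, with conjugate $g^*$. Then $\partial g$ is maximal monotone, and $\langle s,y\rangle\le g(y)+g^*(s)$ for all $s,y$. Equality holds if and only if $s\in\partial g(y)$, or equivalently $y\in\partial g^*(s)$.*

**Lemma 2.2** ([1]). *In (1.1), $A+B$ is maximal monotone. In particular, if $\zeta_n\in(A+B)y_n$, $\zeta_n\to0$ and $y_n\rightharpoonup y$, then $y\in\Omega$.*

**Lemma 2.3** (Opial, see [1]). *Let $\Omega\neq\emptyset$. If $\lim\|x_n-x^*\|$ exists for each $x^*\in\Omega$ and all weak sequential cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

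**Lemma 2.4.** *Let $W_n,t_n,\varepsilon_n\ge0$ satisfy $\sum\varepsilon_n<\infty$ and $W_n\le(1+\varepsilon_n)W_{n-1}-t_n$ for $n>m$. Then $W_n$ converges and $\sum_{n>m}t_n\le W_m\exp(\sum\varepsilon_n)$.*

*Proof.* Divide by $\prod_{j=m+1}^n(1+\varepsilon_j)$ and telescope. ∎

**Lemma 2.5** (Schur–Cohn). *If both roots of $z^2+c_1z+c_0$ lie in the open unit disc, then $|c_1-\bar c_1c_0|<1-|c_0|^2$.*

*Proof.* For the roots $z_1,z_2$, the left side equals $\big|z_1(1-|z_2|^2)+z_2(1-|z_1|^2)\big|$. This is at most $(|z_1|+|z_2|)(1-|c_0|)$, and $|z_1|+|z_2|<1+|c_0|$. ∎

## 3 Weak convergence

We use the following conditions.

- $(C_1)$ $\Omega\ne\emptyset$.
- $(C_2)$ $A$ is monotone and $L$-Lipschitz, and $B=\partial g$ with $g$ proper, convex and lower semicontinuous.
- $(C_3)$ $\alpha,\beta\ge0$, $0<\theta\le1$ and $\delta>0$.

**Algorithm 3.1.** Take $x_0,x_1\in H$, $\lambda_1,\mu>0$, and $p_n\ge0$ with $P=\sum p_n<\infty$.

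*Step 1.* Form $w_n$ and $z_n$ as in (1.2). If $n\ge2$, set
$$\lambda_n=\min\Big\{\frac{\mu\|w_n-w_{n-1}\|}{\|Aw_n-Aw_{n-1}\|},\ \lambda_{n-1}+p_n\Big\},$$
where the first entry is $+\infty$ if $Aw_n=Aw_{n-1}$.

*Step 2.* Set $y_n=T_{\lambda_n}w_n$ and $x_{n+1}=(1-\theta)z_n+\theta y_n$.

The step rule is adapted from [15]. If $p_n=0$ and $\lambda_1L\le\mu$, the step is constant.

**Remark 3.1.** (i) For $\alpha=1$, the condition $\delta>0$ means $a<1/3$. For the values $\alpha=1$, $\beta=0.1$ tested in [15], it means $\theta<7/27$.

(ii) If $\alpha=\beta$ or $\theta=1$, then $\delta=-(2\alpha^2-\alpha+1)<0$. Thus $(C_3)$ requires two different points $w_n$ and $z_n$.

(iii) On $\mathbb R^2$, let $A(\xi_1,\xi_2)=L(-\xi_2,\xi_1)$ and let $B$ be the normal cone of $\mathbb R\times\{0\}$. Then $0\in\Omega$ and $\langle \xi-T_\lambda \xi,\xi\rangle=\xi_2^2-\lambda L\xi_1\xi_2$. Hence, for every $\lambda>0$, $T_\lambda$ is neither quasi-nonexpansive nor pseudocontractive.

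**Lemma 3.1.** *We have $\min\{\lambda_1,\mu/L\}\le\lambda_n\le\lambda_1+P$ and $\sum|\Delta\lambda_n|\le\lambda_1+2P$.*

*Proof.* The bounds follow from $\min\{\mu/L,\lambda_{n-1}\}\le\lambda_n\le\lambda_{n-1}+p_n$. The increases of $\lambda_n$ total at most $P$, so its decreases total at most $\lambda_1+P$. ∎

Consequently there is $N\ge1$ with $|\lambda_n/\lambda_{n-1}-1|\le\mu$ for $n>N$. For a constant step we take $N=1$.

Fix $x^*\in\Omega$. Replace $A$ by $A-Ax^*$ and $g$ by $g+\langle Ax^*,\cdot-x^*\rangle-g(x^*)$, which leaves the algorithm unchanged. Then translate $x^*$ to $0$. In the proofs we may therefore assume
$$A0=0,\qquad\langle Ax,x\rangle\ge0,\qquad g\ge g(0)=0,\qquad g^*\ge0 .$$
Put
$$v_n=x_n-x_{n-1},\quad q_n=v_{n+1}-v_n,\quad d_n=w_n-y_n,\quad s_n=\frac{d_n}{\lambda_n}-Aw_n,$$
and $R_n=(\|x_n\|^2+\|v_n\|^2)^{1/2}$. Then $s_n\in\partial g(y_n)$ and
$$v_{n+1}=av_n-\theta d_n.\tag{3.1}$$
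Lemma 2.1 gives
$$0\le g(y_n)\le\langle s_n,y_n\rangle,\qquad\Delta g^*(s_n)\le\langle\Delta s_n,y_n\rangle.\tag{3.2}$$

Below, $K$ denotes constants, which may change from line to line and depend only on $\alpha,\beta,\theta,\mu,L,\lambda_1,P$. The resolvent is nonexpansive and fixes $0$, so $\|y_n\|\le(1+\lambda_nL)\|w_n\|$. Hence $w_n,y_n,d_n,s_n,x_{n+1},v_{n+1},q_n$ all have norm at most $KR_n$.

Condition $(C_3)$ implies $\alpha>1/2$ and $0<\theta\alpha\le a<1$. Define
$$\tau=\frac a{1-a},\qquad\kappa=\frac\theta{1-a},\qquad\omega=\alpha-\tau,\qquad u_n=x_n+\tau v_n .$$
Then
$$b:=\omega-\frac12=\frac{\delta}{2(1-a)}>0,\qquad\kappa\le\frac\tau\alpha<1,$$
and (3.1) gives
$$u_{n+1}=u_n-\kappa d_n,\qquad w_n=u_n+\omega v_n,\qquad\kappa d_n=-v_n-\frac{q_n}{1-a}.\tag{3.3}$$

Under $(C_3)$, the two extrapolations combine into an averaging process. This gives the following lower bound.

**Lemma 3.2.** *Assume $(C_1)$–$(C_3)$ and fix $m\ge1$. For $n\ge m$,*
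$$\Gamma_n:=g^*(s_n)-\langle s_n,u_{n+1}\rangle+\kappa\sum_{j=m}^ng(y_j)\ \ge\ -(2+\tau)R_m\|s_n\|.$$

*Proof.* The definition of $u_n$ and (3.3) give
$$x_n=(1-a)u_n+ax_{n-1},\qquad u_{n+1}=(1-\kappa-\theta\omega)u_n+\theta\omega x_{n-1}+\kappa y_n .$$
Here $\kappa+\theta\omega=\theta(1+\alpha)\le\theta+a<1$, because $\kappa<1$. By induction, $x_n$ and $u_{n+1}$ are convex combinations of $x_{m-1},u_m,y_m,\dots,y_n$ in which each $y_j$ has weight at most $\kappa$.

The points $x_{m-1}$ and $u_m$ have norm at most $(2+\tau)R_m$. For the other points, use $\langle s_n,y_j\rangle\le g^*(s_n)+g(y_j)$. Since $g,g^*\ge0$, the claim follows. ∎

**Lemma 3.3.** *Assume $(C_1)$–$(C_3)$ and $\mu\le1$. Put*
$$r_n^2=\|q_n\|^2+\|q_{n-1}\|^2,\qquad Q_n=\frac\kappa2\|d_n\|^2+\frac{\omega}{2a\theta}\|q_n\|^2 .$$
*There are $c,C>0$, depending only on $\alpha,\beta,\theta$, such that for $n>m\ge N$:*

(i) $\frac12\Delta\|u_{n+1}\|^2+\lambda_n\Delta\Gamma_n\le-\frac b2\|v_n\|^2+Cr_n^2+C\mu\|v_n\|^2$;

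(ii) $\Delta Q_n\le-cr_n^2+C\mu(\|v_n\|^2+r_n^2)$.

*Proof.* The implied constants in this proof depend only on $\alpha,\beta,\theta$. Write
$$\lambda_n\Delta s_n=\Delta d_n-e_n,\qquad e_n=\lambda_n(Aw_n-Aw_{n-1})+\Big(\frac{\lambda_n}{\lambda_{n-1}}-1\Big)d_{n-1}.$$
By (3.1) and (3.3),
$$q_n=aq_{n-1}-\theta\Delta d_n,\qquad\Delta w_n=-\kappa d_{n-1}+\omega q_{n-1}.\tag{3.4}$$
Thus $\|\Delta d_n\|=O(r_n)$, and $d_n,d_{n-1},\Delta w_n,\Delta y_n$ have norm $O(\|v_n\|+r_n)$. The step rule and the choice of $N$ give
$$\|e_n\|\le\mu(\|\Delta w_n\|+\|d_{n-1}\|)=O\big(\mu(\|v_n\|+r_n)\big).$$

(i) By (3.2) and (3.3),
$$\Delta\Gamma_n\le\langle\Delta s_n,y_n-u_n\rangle+\kappa\langle s_n,d_n\rangle+\kappa\langle s_n,y_n\rangle=\langle\Delta s_n,\omega v_n-d_n\rangle+\kappa\langle s_n,w_n\rangle .$$
Since $\langle Aw_n,w_n\rangle\ge0$, we have $\lambda_n\langle s_n,w_n\rangle\le\langle d_n,w_n\rangle$. Also,
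$$\tfrac12\Delta\|u_{n+1}\|^2=-\kappa\langle d_n,w_n\rangle+\kappa\omega\langle d_n,v_n\rangle+\tfrac{\kappa^2}2\|d_n\|^2 .$$
Hence the left side of (i) is at most
$$\kappa\omega\langle d_n,v_n\rangle+\tfrac{\kappa^2}2\|d_n\|^2+\langle\Delta d_n-e_n,\omega v_n-d_n\rangle .$$
By the last identity in (3.3), this equals
$$-b\|v_n\|^2+O\big(r_n\|v_n\|+r_n^2+\mu\|v_n\|^2\big).$$
Young's inequality gives (i).

(ii) Monotonicity of $B$ gives $\langle\Delta d_n-e_n,\Delta y_n\rangle\ge0$. Substituting $\Delta y_n=\Delta w_n-\Delta d_n$ and (3.4), we get
$$\tfrac\kappa2\Delta\|d_n\|^2\le\omega\langle\Delta d_n,q_{n-1}\rangle-\big(1-\tfrac\kappa2\big)\|\Delta d_n\|^2-\langle e_n,\Delta y_n\rangle .$$
Squaring the first identity in (3.4) gives
$$\frac{\omega}{2a\theta}\big(\|q_n\|^2-a^2\|q_{n-1}\|^2\big)=-\omega\langle\Delta d_n,q_{n-1}\rangle+\frac{\omega\theta}{2a}\|\Delta d_n\|^2 .$$
Add these relations and use $\omega\theta\le a$:
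$$\Delta Q_n\le-\frac{\omega(1-a^2)}{2a\theta}\|q_{n-1}\|^2-\frac{1-\kappa}2\|\Delta d_n\|^2-\langle e_n,\Delta y_n\rangle .$$
Since $r_n^2=O(\|q_{n-1}\|^2+\|\Delta d_n\|^2)$ by (3.4), this proves (ii). ∎

**Theorem 3.1.** *Assume $(C_1)$–$(C_3)$. There is $\mu_0>0$, depending only on $\alpha,\beta,\theta$, such that for $\mu\le\mu_0$ the sequence of Algorithm 3.1 converges weakly to a point of $\Omega$. Moreover,*
$$\sum_{n>m}\|v_n\|^2\le K\big(\|x_m-x^*\|^2+\|v_m\|^2\big)\qquad\text{for all }m\ge N,\ x^*\in\Omega.\tag{3.5}$$

*Proof.* Set
$$M=\frac{2C}c,\qquad\mu_0=\min\Big\{1,\frac1M,\frac b{4C(1+M)}\Big\},\qquad E_n=\tfrac12\|u_{n+1}\|^2+MQ_n .$$
Lemma 3.3 yields
$$\Delta E_n+\lambda_n\Delta\Gamma_n\le-\tfrac b4\|v_n\|^2\qquad(n>m).\tag{3.6}$$

By (3.3), the vectors $v_n,x_n,w_n$ are fixed linear combinations of $u_{n+1},d_n,q_n$. Therefore $R_n+\|s_n\|\le K\sqrt{E_n}$. By Lemma 3.2 and Young's inequality, there is a constant $K_1$, with the same dependence as $K$, such that
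$$W_n:=\frac{E_n}{\lambda_n}+\Gamma_n+K_1R_m^2\ \ge\ \frac{E_n}{2\lambda_n}\qquad(n\ge m).$$
Dividing (3.6) by $\lambda_n$, we obtain
$$W_n\le\Big(1+2\Big|\frac{\lambda_{n-1}}{\lambda_n}-1\Big|\Big)W_{n-1}-\frac b{4\lambda_n}\|v_n\|^2 .$$
Since $\kappa<1$, Lemma 2.1 gives $\Gamma_m\le\langle s_m,y_m-u_{m+1}\rangle$, so $W_m\le KR_m^2$. Lemmas 2.4 and 3.1 now give (3.5) and the convergence of $W_n$. In particular, $\{x_n\}$ and $\{s_n\}$ are bounded, and $v_n,q_n,d_n\to0$.

It remains to apply Opial's lemma. By (3.2),
$$0\le g(y_n)\le\langle s_n,w_n-d_n\rangle\le\frac{\langle d_n,w_n\rangle}{\lambda_n}-\langle s_n,d_n\rangle\to0 .$$
Hence
$$g^*(s_n)-\langle s_n,u_{n+1}\rangle=\langle s_n,y_n-u_{n+1}\rangle-g(y_n)\to0.$$
So $\Gamma_n$ differs by $o(1)$ from a nondecreasing sequence. It is bounded above by $W_n$, and therefore converges. It follows that $E_n$ converges, and hence so does $\|x_n-x^*\|$. This holds for each $x^*\in\Omega$.

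Finally,
$$\zeta_n:=\frac{d_n}{\lambda_n}+Ay_n-Aw_n\in(A+B)y_n,\qquad\|\zeta_n\|\le K\|d_n\|\to0,\tag{3.7}$$
and $x_n-y_n\to0$. Lemmas 2.2 and 2.3 finish the proof. ∎

In the reflected case, a finer energy removes the restriction to small steps.

**Theorem 3.2.** *Assume $(C_1)$ and $(C_2)$. Let $\lambda>0$ and*
$$0<\theta<\frac1{1+2\sqrt{1+\lambda^2L^2}}.\tag{3.8}$$
*For all $x_0,x_1\in H$, the sequence*
$$x_{n+1}=(1-\theta)x_n+\theta\,T_\lambda(2x_n-x_{n-1})$$
*converges weakly to a point of $\Omega$, and (3.5) holds with $N=1$.*

*Proof.* Here $\alpha=1$, $\beta=0$ and $a=\theta$. Put
$$\theta'=1-\theta,\qquad\rho=\theta\sqrt{1+\lambda^2L^2},\qquad\eta=\tfrac{\theta'}2-\rho,\qquad F=\theta\lambda A .$$
Condition (3.8) says that $\eta>0$. By (3.1),
$$\theta\lambda s_n=\theta v_n-v_{n+1}-Fw_n.$$

Fix $m\ge1$. The point $x_{n+1}$ is a convex combination of $x_m,y_m,\dots,y_n$ in which each $y_j$ has weight at most $\theta$. As in Lemma 3.2,
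$$\Gamma_n':=g^*(s_n)-\langle s_n,x_{n+1}\rangle+\theta\sum_{j=m}^ng(y_j)\ge-R_m\|s_n\|.\tag{3.9}$$
Let $n>m$. By (3.2) and $y_n-x_n=v_{n+1}/\theta$,
$$\Delta\Gamma'_n\le\theta^{-1}\langle\Delta s_n,v_{n+1}\rangle-\langle s_n,v_{n+1}\rangle+\theta g(y_n).$$
Multiply by $\theta\theta'$, and use $\theta'g(y_n)\le\langle s_n,y_n\rangle$ and $\theta y_n=\theta x_{n+1}+\theta'v_{n+1}$. This gives
$$\theta\theta'\Delta\Gamma'_n\le\theta^2\langle s_n,x_{n+1}\rangle+\theta'\langle\Delta s_n,v_{n+1}\rangle.\tag{3.10}$$

We estimate the two inner products on the right. Let
$$h_n=Fx_{n+1}-Fw_n,\qquad k_n=Fx_{n+1}-Fx_n,\qquad f_n=\theta q_n-h_n .$$
Since $x_{n+1}-w_n=q_n$, monotonicity gives $\langle h_n,q_n\rangle\ge0$ and $\langle k_n,v_{n+1}\rangle\ge0$. Lipschitz continuity gives
$$\begin{aligned}\|f_n\|^2&\le\rho^2\|q_n\|^2-2\theta\langle h_n,q_n\rangle,\\ \|\theta v_{n+1}+k_n\|^2&\le\rho^2\|v_{n+1}\|^2+2\theta\langle k_n,v_{n+1}\rangle.\end{aligned}\tag{3.11}$$
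Define
$$\begin{aligned}X_n&=\tfrac{\theta'}2\|x_{n+1}\|^2+\langle\theta x_{n+1}+Fx_{n+1},v_{n+1}\rangle+\tfrac\rho2\|v_{n+1}\|^2,\\ Y_n&=\tfrac{\theta'}2\|v_{n+1}\|^2+\langle f_n,v_{n+1}\rangle+\tfrac1{2\rho}\|f_n\|^2 .\end{aligned}$$

Every sequence $\{x_n\}$ with differences $v_n$ satisfies the identity
$$\langle\theta v_n-v_{n+1},x_{n+1}\rangle+\Delta\Big[\tfrac{\theta'}2\|x_{n+1}\|^2+\theta\langle v_{n+1},x_{n+1}\rangle\Big]=-\tfrac{\theta'}2\|v_{n+1}\|^2+\theta\langle v_n,v_{n+1}\rangle.\tag{3.12}$$
Since $\langle Fw_n,w_n\rangle\ge0$,
$$-\langle Fw_n,x_{n+1}\rangle\le-\langle Fw_n,q_n\rangle=\langle h_n,q_n\rangle-\Delta\langle Fx_{n+1},v_{n+1}\rangle+\langle k_n,v_n\rangle .$$
Add this to (3.12). Then apply (3.11) and
$$\langle\theta v_{n+1}+k_n,v_n\rangle\le\tfrac\rho2\|v_n\|^2+\tfrac1{2\rho}\|\theta v_{n+1}+k_n\|^2.$$
The result is
$$\theta\lambda\langle s_n,x_{n+1}\rangle+\Delta X_n\le-\eta\|v_{n+1}\|^2+\tfrac\theta\rho\langle k_n,v_{n+1}\rangle+\langle h_n,q_n\rangle.\tag{3.13}$$

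Next, apply (3.12) to the sequence $\{v_n\}$, and add the identity
$$-\langle Fw_n-Fw_{n-1},v_{n+1}\rangle=-\langle k_n,v_{n+1}\rangle+\Delta\langle h_n,v_{n+1}\rangle-\langle h_{n-1},q_n\rangle .$$
Using $\langle f_{n-1},q_n\rangle\le\frac1{2\rho}\|f_{n-1}\|^2+\frac\rho2\|q_n\|^2$ and (3.11), we get
$$\begin{aligned}\theta\lambda\langle\Delta s_n,v_{n+1}\rangle+\Delta Y_n&=-\tfrac{\theta'}2\|q_n\|^2+\langle f_{n-1},q_n\rangle+\tfrac1{2\rho}\Delta\|f_n\|^2-\langle k_n,v_{n+1}\rangle\\&\le-\eta\|q_n\|^2-\tfrac\theta\rho\langle h_n,q_n\rangle-\langle k_n,v_{n+1}\rangle.\end{aligned}\tag{3.14}$$

Let $V_n=\theta^2X_n+\theta'Y_n+\theta^2\theta'\lambda\Gamma'_n$. Combine (3.10), (3.13) and (3.14) with weights $\theta\lambda$, $\theta^2$ and $\theta'$. The terms $\langle k_n,v_{n+1}\rangle$ and $\langle h_n,q_n\rangle$ receive the coefficients $\theta^3/\rho-\theta'$ and $\theta^2-\theta\theta'/\rho$. Both coefficients are negative, since $\theta\le\rho<\theta'/2$. Hence
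$$\Delta V_n\le-\eta\big(\theta^2\|v_{n+1}\|^2+\theta'\|q_n\|^2\big).\tag{3.15}$$

Because $\|\theta x+Fx\|\le\sqrt2\rho\|x\|$, Young's inequality gives $X_n\ge\eta\|x_{n+1}\|^2$. It also gives $Y_n\ge\eta\|v_{n+1}\|^2$. Together with (3.9) and $V_n\le V_m\le KR_m^2$, these bounds yield
$$R_{n+1}^2\le K(R_m^2+R_mR_n)\le KR_m^2+\tfrac12R_n^2 .$$
Thus $R_n\le KR_m$ and $V_n\ge-KR_m^2$ for all $n\ge m$. Summing (3.15) and using $\|v_{m+1}\|\le KR_m$ proves (3.5).

Finally, $V_n$ converges, and
$$V_n=\theta^2\theta'\big(\tfrac12\|x_{n+1}\|^2+\lambda\Gamma'_n\big)+o(1).$$
The last two paragraphs of the proof of Theorem 3.1 now apply, with $x_{n+1}$ in place of $u_{n+1}$. ∎

**Corollary 3.1.** *In Theorem 3.2, and in Theorem 3.1 with a constant step,*
$$\min_{2\le i\le n}\|w_i-y_i\|\le\frac{K\big(\operatorname{dist}(x_1,\Omega)+\|x_1-x_0\|\big)}{\sqrt{n-1}}\qquad(n\ge2).$$

*Proof.* Use $\theta d_i=av_i-v_{i+1}$ and (3.5) with $m=1$. ∎

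## 4 Strong convergence

The same parameters give linear convergence under an error bound, whose constants need not be known.

**Assumption 4.1.** There are $\varrho,\epsilon>0$ such that $\operatorname{dist}(y,\Omega)\le\varrho\|\zeta\|$ whenever $\zeta\in(A+B)y$ and $\|\zeta\|\le\epsilon$.

This holds with $\varrho=1/r$ if $A$ or $B$ is $r$-strongly monotone. By Robinson's theorem [12], it also holds if $H$ is finite-dimensional, $\Omega\neq\emptyset$, and the graph of $A+B$ is a finite union of polyhedra. The latter case covers the LASSO and affine variational inequalities on polyhedra.

**Theorem 4.1.** *Let Assumption 4.1 and the hypotheses of Theorem 3.1 or Theorem 3.2 hold. Then $\{x_n\}$ converges strongly and $R$-linearly to a point of $\Omega$.*

*Proof.* For large $m$, (3.7) gives
$$\operatorname{dist}(x_m,\Omega)\le\alpha\|v_m\|+\|d_m\|+\varrho K\|d_m\|.$$
Put $S_m=\sum_{n\ge m}\|v_n\|^2$. Take the infimum over $x^*$ in (3.5) and use (3.1). For some constant $K'$ and all large $m$,
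$$S_{m+2}\le K'\big(\|v_m\|^2+\|v_{m+1}\|^2\big)=K'(S_m-S_{m+2}).$$
Hence $S_{m+2}\le\frac{K'}{1+K'}S_m$. So $\|v_m\|$ is bounded by a geometric sequence with ratio less than one, and so is $\sum_{n>m}\|v_n\|$. ∎

## 5 Examples and sharpness

In this section the step $\lambda>0$ is constant, $\alpha,\beta\ge0$ and $0<\theta\le1$. We regard $\mathbb C^d$ as a real Hilbert space.

Suppose that $H=\mathbb C$ and $I-T_\lambda$ is multiplication by $\gamma\neq0$. Then $\Omega=\{0\}$. By (3.1), $x_n=z^n$ is an orbit of (1.3) whenever $z$ is a root of
$$\chi(z)=(z-1)(z-a)+\theta\gamma\big((1+\alpha)z-\alpha\big).$$
Since $\chi(1)\ne0$, convergence of all orbits requires both roots to lie in the open unit disc.

**Example 5.1** (a rotation). Let $B=0$, $Ax=iLx$ and $\nu=\theta\lambda L$. The coefficients of $\chi$ are
$$c_1=-(1+a)+i\nu(1+\alpha),\qquad c_0=a-i\nu\alpha.$$
With $U=1-|c_0|^2=1-a^2-\nu^2\alpha^2$, we find
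$$c_1-\bar c_1c_0=-(U-\nu^2\alpha)+i\nu(1+a).$$
By Lemma 2.5, convergence requires $(U-\nu^2\alpha)^2+\nu^2(1+a)^2<U^2$, that is,
$$(\theta\lambda L)^2\alpha^2(1+2\alpha)<(1+a)\delta.\tag{5.1}$$

**Example 5.2** ($B$ is not a subdifferential). Let $Ax=iLx$ and $Bx=i(\epsilon-L)x$, with $0<\epsilon<L$. Both mappings are maximal monotone, and
$$\gamma=\frac{i\lambda\epsilon}{1+i\lambda(\epsilon-L)},\qquad\operatorname{Re}\frac1\gamma=1-\frac L\epsilon<0 .$$
If $a\ge1$, then $\operatorname{Re}\chi(0)=a-\theta\alpha\operatorname{Re}\gamma\ge1$, so some root has modulus at least $1$. If $a<1$ and both roots $z_1,z_2$ lie in the open disc, then
$$1<\sum_{j=1}^2\operatorname{Re}\frac1{1-z_j}=\operatorname{Re}\frac{\chi'(1)}{\chi(1)}=1+\alpha+\frac{1-a}\theta\Big(1-\frac L\epsilon\Big).$$
This is false for small $\epsilon$. In both cases we obtain an orbit that does not converge.

The next example combines a slow and a fast rotation. The idea of building counterexamples from cycles on roots of unity is taken from the study of the heavy-ball method in [5].

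**Example 5.3** (a cycle on a polytope). Let $\alpha=1$, $\beta=0$, $\lambda=1$, and fix $\nu>1/2$. On $H=\mathbb C^2$ let $Ax=-i(\nu/\theta)x$, so that $\theta\lambda L=\nu$. For every sufficiently small $\theta$, we construct a polytope on which the method cycles.

Let $J$ be a large multiple of $4$, and put $\varphi=\pi/J$ and $\sigma=2\sin\varphi$. Define the $J$-periodic sequences
$$x_n=\big(e^{2in\varphi},\ \sigma^{7/4}i^n\big),\qquad w_n=2x_n-x_{n-1},$$
$$y_n=\frac{x_{n+1}-(1-\theta)x_n}\theta,\qquad s_n=w_n-Aw_n-y_n .$$
For a coordinate $z^n$ of $x_n$, with $|z|=1$, the corresponding coordinates of $\theta y_n$ and $\theta s_n$ are
$$(z-1+\theta)z^n\qquad\text{and}\qquad\big[(\theta-z)(1-\bar z)+i\nu(2-\bar z)\big]z^n.$$
Thus $\theta^2\langle s_n,y_n-y_{n+k}\rangle$ is a polynomial in $\theta$ that does not depend on $n$. Its value at $\theta=0$ is
$$D_k=\psi_k(e^{2i\varphi})+\sigma^{7/2}\psi_k(i),$$
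where
$$\psi_k(z)=\operatorname{Re}\big[G(z)(1-z^k)\big],\qquad G(z)=-|1-z|^2+i\nu(z-1)(z-2).$$

For the fast rotation, $G(i)=3\nu-2+i\nu$. Hence $\psi_1(i)=4\nu-2>0$, and $\psi_k(i)\ge-2|G(i)|$ for all $k$.

For the slow rotation, $G(e^{2i\varphi})=\sigma(\nu e^{-i\varphi}+\nu\sigma^2e^{i\varphi}-\sigma)$. Therefore
$$\psi_k(e^{2i\varphi})=2\sigma\sin (k\varphi)\big[\nu\sin((k-1)\varphi)+\nu\sigma^2\sin((k+1)\varphi)-\sigma\sin (k\varphi)\big].$$
For $k=1$ this is at least $-\sigma^4/2$. For $2\le k\le J-1$, we have $\sin((k+1)\varphi)\ge0$ and
$$\sigma/2\le\sin (k\varphi)\le\sin((k-1)\varphi)+\sin\varphi\le2\sin((k-1)\varphi).$$
So for these $k$, and $\sigma\le1/8$,
$$\psi_k(e^{2i\varphi})\ge2\sigma\sin^2(k\varphi)\,(\nu/2-\sigma)\ge\sigma^3/16.$$

Consequently
$$D_1\ge(4\nu-2)\sigma^{7/2}-\tfrac12\sigma^4,\qquad D_k\ge\tfrac1{16}\sigma^3-2|G(i)|\sigma^{7/2}\quad(2\le k\le J-1).$$
Fix $J$ so large that these bounds are positive. By continuity, for all sufficiently small $\theta>0$,
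$$\langle s_n,y_n-y_j\rangle\ge0\qquad\text{for all }n,j.$$
Let $B$ be the normal cone of the polytope $\operatorname{conv}\{y_1,\dots,y_J\}$. Then $s_n\in By_n$, which means $y_n=T_1w_n$. The mean of $y_1,\dots,y_J$ is $0$, so $0\in\Omega$. Nevertheless, $\{x_n\}$ is a nonconstant periodic orbit of (1.3).

We can now state how sharp the results of Section 3 are. Call $\ell>0$ *admissible* if (1.3) converges weakly to a solution from all starting points, in every Hilbert space, whenever $(C_1)$ and $(C_2)$ hold and $\lambda L\le\ell$. Let $\ell^*(\alpha,\beta,\theta)$ be the supremum of the admissible numbers, with $\sup\emptyset=0$.

**Theorem 5.1.** *Let $\alpha,\beta\ge0$ and $0<\theta\le1$.*

(i) *We have $\ell^*(\alpha,\beta,\theta)>0$ if and only if*
$$(1-\theta)\beta+\theta\alpha<\frac{2\alpha-1}{2\alpha+1}.$$

(ii) *For $0<\theta<1/3$,*
$$\frac{\sqrt{(1+\theta)(1-3\theta)}}{2\,\theta}\le\ell^*(1,0,\theta)\le\frac{\sqrt{(1+\theta)(1-3\theta)}}{\sqrt3\,\theta},\qquad\text{and}\qquad\lim_{\theta\to0}\theta\,\ell^*(1,0,\theta)=\frac12 .$$

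(iii) *If $B$ is allowed to be any maximal monotone mapping, then no $\ell>0$ is admissible, whatever $\alpha,\beta,\theta$ are.*

*Proof.* In (i), sufficiency is Theorem 3.1 with a constant step, and necessity follows from (5.1).

In (ii), the lower bound is (3.8) solved for $\lambda L$, and the upper bound is (5.1). Example 5.3 gives $\limsup_{\theta\to0}\theta\ell^*(1,0,\theta)\le\nu$ for every $\nu>1/2$. Together with the lower bound, this proves the limit.

Part (iii) is Example 5.2. ∎

## 6 Conclusions

We have determined when Tseng's correction can be deleted from the double inertial method of [15] with constant inertial and relaxation parameters.

(i) For monotone mixed variational inequalities, it can be deleted with small steps exactly when $a<(2\alpha-1)/(2\alpha+1)$. The resulting method evaluates $A$ once per iteration. It admits self-adaptive steps and converges linearly under an error bound.

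(ii) For $\alpha=1$ and $\beta=0$, any step size can be used with enough under-relaxation. The range (3.8) is asymptotically exact for large steps.

(iii) The correction cannot be deleted when the two inertial factors coincide, or for general monotone inclusions.

We have not optimized $\mu_0$ in Theorem 3.1. The exact value of $\ell^*(1,0,\theta)$ for a fixed $\theta$ also remains open. Example 5.3 shows that, for small $\theta$, it is strictly below the bound given by unconstrained rotations.
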